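# The Minimax Annotation Cost of Exploratory Causal Inference with VC Concept Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploratory causal inference tries to learn what a randomized treatment changed from unlabeled images, videos or text. Effects on the concepts that a scientist eventually names are left to a later annotation campaign. We determine how large that campaign must be. We consider a balanced trial with $n$ units and an expert who reports $M$ binary concepts on each unit she inspects. We assume that the concepts belong to a known class of VC dimension $D\ge\log_2(2M)$, such as the linear probes of a foundation model. In the worst case over such classes, we find the minimax error from $k$ inspections up to universal constants. It depends on the trial through $n$ and the total variation distance $\Delta$ between the arms. If the treatment acts through $r$ monotone outcomes with effects of order $\tau$, then $O(r^2\log M)$ inspections find all of them, however small $\tau$ is, provided $n\gtrsim D/\tau^2$. This count is tight for large $D$. For one concept, $O(D^2\log(eD)+\Delta\sqrt{Dn})$ inspections give the $n^{-1/2}$ accuracy of a fully annotated trial. Our procedure selects the units before any concept is named, and it returns simultaneous finite-sample confidence intervals without a disentangled representation.

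## 1 Introduction

A trial with unstructured outcomes has two costs: recording the units, and having an expert look at them. Automation has greatly reduced the first. The second still grows as effects become weaker. A direct comparison of the arms takes about $\tau^{-2}$ annotations to reveal an effect of size $\tau$, and the scientist must decide what to annotate before spending them.

Mencattini, Cadei and Locatello (2025) introduced *Exploratory Causal Inference* (ECI) to let the data guide that decision. They encode the trial with a foundation model and a sparse autoencoder (SAE), select affected neurons by Neural Effect Search, and ask an expert to interpret the units that activate those neurons most and least. Their guarantee requires a principal neuron for each affected outcome, and they single out identifiability as their strongest assumption. An effect on a neuron also differs from the effect on the concept that the expert recognizes in it. They therefore recommend conventional annotation for effect estimates and their uncertainty, so the original cost returns at the end of the pipeline.

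> **Motivating Example:** *a weak behavioral effect.* An ecologist has recordings of a very large number of independently randomized animals. The treatment makes two behaviors one percentage point more frequent, and she does not know which two. She can recognize many behaviors on sight, but can watch few recordings. Which should she watch, and how many?

We answer this question under one structural assumption: the expert's concepts can be read from the representation by a known class of classifiers with VC dimension at most $D$. The effects may be entangled, and hidden causes may influence the outcomes arbitrarily. Our contributions are:

- We obtain the **minimax error of ECI with an annotation budget**, in the worst case over such classes and for vocabularies of size $M\le 2^{D-1}$. The upper and lower bounds match in all five parameters, including logarithms (Theorem 3.1).
- We show that **weak effects need no more annotations than strong ones** in a large enough trial. For $r$ monotone effects of comparable size $\tau$, the cost is $O(r^2\log M)$ once $n\gtrsim D/\tau^2$, and this is tight for large $D$ (Theorem 3.2). Choosing units without using the assignment can instead cost order $1/\tau$ (Proposition 3.1).
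- We introduce **Effect Magnification**, a one-batch procedure with finite-sample intervals that yields the upper bounds (Theorem 4.1). A variant handles continuous and imperfectly readable concepts, with an explicit bias (Theorem 4.2).

## 2 Treatment Effect Estimation with an Expert in the Loop

**Notation.** *The letters $c,C$ and the symbols $\lesssim,\asymp$ involve only universal positive constants. We write $Pf=\int f\,dP$, and $\langle w,f\rangle=\sum_iw_if(X_i)$ for $w\in\mathbb R^n$. The usual measurability conditions are assumed.*

**Randomized trials.** We observe i.i.d. pairs $(T_i,X_i)_{i\le n}$, where $T\sim\mathrm{Bernoulli}(1/2)$ and $X$ has law $P_t$ in arm $t$. Put
$$\sigma=2T-1,\qquad P=\tfrac12(P_0+P_1),\qquad g(x)=\mathbb E[\sigma\mid X=x].$$
Then $P_1-P_0=2gP$. Conversely, any $P$ and any $g$ with $|g|\le1$ and $Pg=0$ define a trial. A *concept* is a function $y:\mathcal X\to\{0,1\}$. Its average treatment effect and the *total change* of the trial are
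$$\tau(y)=P_1y-P_0y=2P(gy),\qquad \Delta=\mathrm{TV}(P_0,P_1)=P|g|.$$
Always $|\tau(y)|\le\Delta$.

**Why an expert is needed.** Mencattini et al. write $X$ as a function of affected outcomes $Y$ and unaffected factors $W$, allow $W$ to influence $Y$, and define $Y$ as the coarsest description of the effect. Without further structure, this definition cannot separate one effect from several. The next observation is a version of Birnbaum's (1961) decomposition of binary experiments.

**Proposition 2.1** (One bit explains any trial). *Let $\mathcal X$ be standard Borel, $P$ atomless and $P_0\ne P_1$. There are functions $Y\in\{0,1\}$ and $W$ of $X$ such that $(Y,W)$ determines $X$ almost surely and $W$ is independent of $T$.*

A treatment that adds both hats and glasses to faces is thus also explained by a single, usually unnameable, outcome. We therefore define the effects relative to the expert's *vocabulary*, a fixed list of concepts $y_1,\dots,y_M$ that she can recognize. The analyst knows $M$ but not these functions. A *look* at unit $i$ reveals $y_1(X_i),\dots,y_M(X_i)$. For $M=1$, a look is an ordinary annotation.

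**Assumption 2.1** (Readability). *The vocabulary is contained in a known class $\mathcal H$ of VC dimension at most $D$.*

If concepts are linearly separable in a $d$-dimensional foundation model, we can take $D=d+1$. If each is an arbitrary Boolean function of $q$ out of $m$ thresholded SAE neurons, we can take $D=\lceil2^q+q\log_2m\rceil$. Throughout, we put $L=\log_2(2M)$ and assume $L\le D$.

**Definition 2.1** (Minimax error). A procedure sees the trial and makes at most $k$ looks, which may be randomized and adaptive. It has *accuracy $\varepsilon$* on $\mathcal H$ if
$$\Pr\Big(\max_{j\le M}|\hat\tau_j-\tau(y_j)|\le\varepsilon\Big)\ge0.9$$
for every vocabulary in $\mathcal H^M$ and every trial with total change at most $\Delta$. Let $\mathcal R=\mathcal R(n,k,D,M,\Delta)$ be the supremum, over spaces $\mathcal X$ and classes of VC dimension at most $D$, of the infimum of the achievable accuracies.

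## 3 The Annotation Cost of Exploratory Causal Inference

**A magnified trial.** Remove the part that the two arms share and renormalize what remains, giving $Q_\pm=(P_1-P_0)^\pm/\Delta$. For every concept,
$$Q_+y-Q_-y=\tau(y)/\Delta .$$
A comparison of $Q_+$ with $Q_-$ multiplies every effect by $1/\Delta$, while unaffected concepts remain exactly balanced.

**Numerical illustration.** Let $X=(Y,W)$ with $W$ a fair bit, and let
$$\Pr(Y=1\mid T,W=0)=0.10+0.01T,\qquad \Pr(Y=1\mid T,W=1)=0.89+0.01T.$$
The most treatment-like units have $(Y,W)=(1,0)$ and the least treatment-like have $(0,1)$. Inspecting these extremes wrongly suggests an effect on $W$. In contrast, $Y=1$ under $Q_+$, $Y=0$ under $Q_-$, and $W$ is uniform under both. A few looks reveal the one-point effect and nothing else.

**Challenge: the magnified trial is unknown.** We assume nothing about $g$, so we cannot rely on estimating $Q_\pm$. For continuous $X$, the two empirical arms are disjoint and have no shared part to remove. The main theorem says how much magnification is nevertheless available.

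**Theorem 3.1** (Minimax annotation rate). *Let $1\le k\le n$, $L\le D$ and $0<\Delta\le1$, and put $\eta=\min\{1,D/k\}$. Then*
$$\mathcal R\;\asymp\;\min\left\{\Delta,\;\;\sqrt{\frac Ln}+\Delta\sqrt{\frac{\eta L}{k}}+\min\left\{\sqrt{\frac{\eta L}{k}},\ \sqrt{\frac{\eta D\log(e/\eta)}{n}}\right\}\right\}.\tag{1}$$

The first summand is the error with every unit annotated. The second is the error of annotating the magnified trial, where $\eta$ is the error of a classifier trained on $k$ labels. The third is the smaller of two prices: annotating without magnification, or building the magnified trial from $n$ unlabeled units.

*Proof sketch.* The upper bound is given in Section 4. For the lower bound, we first let each concept be a sparse random labeling and plant a treatment effect on one of them. Adaptive looks cannot detect it. We then replace the set of all labelings by a random subfamily. This subfamily is small enough to have VC dimension at most $D$, yet large enough to fool every $k$-look procedure, including those that know the subfamily and the assignments. See Appendices A.2 and A.3. ∎

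**Corollary 3.1** (Two budgets). *In the setting of Definition 2.1:*

*(a) If $\varepsilon\le c\Delta$ and $n\ge CD/\varepsilon^2$, the least $k$ with $\mathcal R\le\varepsilon$ is of order*
$$\min\big\{(\Delta/\varepsilon)^2L,\ (\Delta/\varepsilon)\sqrt{DL}\big\}.$$

*(b) Let $M=1$ and $k^\star=D^2\log(eD)+\Delta\sqrt{Dn}$. If $k\ge k^\star$, then $\mathcal R\lesssim n^{-1/2}$. Conversely, for every $A$ there is $c_A>0$ such that, when $n\ge D^4$ and $\Delta\sqrt n\ge1/c_A$, the bound $\mathcal R\le An^{-1/2}$ forces $k\ge c_Ak^\star$.*

> **Magnification principle.** For readable concepts in a large enough trial, the annotation cost depends on the size of an effect only through its ratio to the total change.

Part (a) also prices a difficulty raised by Mencattini et al., that of a weak side effect accompanying a strong main effect.

**Discovery in the ECI model.** Let $X=f(Y(T),W)$, where $T$ is independent of $(W,Y(0),Y(1))$ and $f$ is arbitrary. Suppose that the $r\ge1$ coordinates of $Y$ are concepts in the vocabulary, with unknown index set $S$, and that the other concepts are functions of $W$. An outcome is *monotone* if $Y_j(1)\ge Y_j(0)$ almost surely or $Y_j(1)\le Y_j(0)$ almost surely.

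**Theorem 3.2** (Cost of discovery). *In this model, suppose Assumption 2.1 holds and $\tau\le|\tau(y_j)|\le2\tau$ for $j\in S$.*

*(a) If the outcomes are monotone, $n\ge CD/\tau^2$ and $k\ge Cr^2L$, then with probability at least $0.9$ Effect Magnification returns exactly $S$ and estimates every effect within $\tau/4$.*

*(b) In place of monotonicity, suppose the outcomes are independent given $(T,W)$, with conditional probabilities in $[b,1-b]$ and conditional effects at most $2\tau$ in absolute value. Then $\|g\|_{L^2(P)}^2\le2r\tau^2/b$, and $k\ge CrL/b$ suffices in (a).*

*(c) Let $M\ge2r$, $\tau\le1/(2r)$, and let $\mathcal H$ be the halfspaces of $\mathbb R^{D-1}$, with $D$ large enough in terms of $r$ and $M$. For every $n$, recovering $S$ with probability $0.9$ on all monotone instances requires $k\ge r^2(\log M)/8$.*

*Proof sketch.* Monotonicity gives $\Delta\le2r\tau$, so $\tau$ cancels from the annotation term of (1). For (c), a hidden factor decides which outcome the treatment changes in each unit. See Appendix A.5. ∎

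The saving depends on comparing the arms before annotating.

**Proposition 3.1** (Cost of ignoring the assignment). *Let $1/\Delta$ be an integer. Suppose the looks are chosen from the measurements and earlier labels only, although the final estimate may use the assignments. There is a class with $D=1$ on which, for $M=1$ and every $n$, accuracy below $\Delta/2$ requires $k\ge0.8/\Delta$.*

By Corollary 3.1, a constant number of looks suffices for the same task when the assignments may be used and $n\ge C/\Delta^2$.

## 4 Effect Magnification

Let $n_t$ be the size of arm $t$, and put $u_i=T_i/n_1-(1-T_i)/n_0$, with $u=0$ if an arm is empty. Full annotation would give the difference in means $\langle u,y_j\rangle$. We replace $u$ by weights of small total mass that $\mathcal H$ can barely tell apart from $u$, and we sample units from those weights.

We use the optimal PAC learner of Hanneke (2016). For any distribution and any target in a class of VC dimension at most $D$, its error after $k_1$ i.i.d. labeled examples is at most $C_0(D+\ell)/k_1$ with probability at least $1-e^{-\ell}$. The constant $C_0$ is universal. Given $k\ge2$ and a level $\delta\in(0,1)$, set $k_1=\lfloor k/2\rfloor$, $k_2=k-k_1$ and
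$$\ell=\log\frac{6M}{\delta},\qquad \rho=\min\Big\{1,\frac{4C_0(D+\ell)}{k_1}\Big\},\qquad \gamma=\sqrt{\frac{2\rho\ell}{k_2}}+\frac{4\ell}{3k_2}.$$

> **Algorithm 1: Effect Magnification**
>
> 1. Let $\mathcal F$ consist of the differences $h-h'$ of members of $\mathcal H$ that disagree on at most $\rho n$ units.
> 2. Compute a minimizer $\hat w$ and the value $\hat R$ of
> $$\min_{w\in\mathbb R^n}\ \sup_{f\in\mathcal F}|\langle u-w,f\rangle|+\gamma\|w\|_1.\tag{2}$$
> 3. Let $\pi_i=|\hat w_i|/\|\hat w\|_1$, with $\pi$ uniform if $\hat w=0$. Let $\mu$ be the average of $\pi$ and the uniform law on the units.
> 4. Independently draw $k_1$ units from $\mu$ and $k_2$ units $I_1,\dots,I_{k_2}$ from $\pi$. Show them all to the expert.
> 5. For each concept $j$, run the learner on the first $k_1$ labels. Let $h_j\in\mathcal H$ be closest to its output in $L^1(\mu)$.
> 6. Return
> $$\hat\tau_j=\langle u,h_j\rangle+\frac{\|\hat w\|_1}{k_2}\sum_{a=1}^{k_2}\operatorname{sign}(\hat w_{I_a})\,(y_j-h_j)(X_{I_a}),$$
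> with an interval of half-width $\hat R+\sqrt{\tfrac\ell2(1/n_0+1/n_1)}$. Report the concepts whose intervals exclude zero.

**Theorem 4.1** (Validity and width). *Under Assumption 2.1:*

*(a) For every realized trial, with probability at least $1-\delta/2$ over the draws,*
$$\max_j|\hat\tau_j-\langle u,y_j\rangle|\le\hat R .$$
*The intervals cover all $\tau(y_j)$ simultaneously with probability at least $1-\delta$.*

*(b) Always $\hat R\le2\gamma$, and*
$$\mathbb E\hat R\le C\sqrt{\frac{\rho D\log(e/\rho)}{n}}+2\gamma\big(\Delta+n^{-1/2}\big).$$

*Proof sketch.* With high probability, every residual $y_j-h_j$ lies in $\mathcal F$ and has small mass under $\pi$. The two terms of (2) then bound the bias and the sampling error. Subtracting the assignment noise $2(\sigma_i-g(X_i))/n$ from $u_i$ gives weights of mass about $2\Delta$ with small bias. These weights are unknown, but the minimizer of (2) does at least as well. See Appendix A.2. ∎

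**Discussion.** The algorithm uses neither $\Delta$ nor $g$, and the expert need not see the assignments. She may choose which concepts to report after looking, because coverage is simultaneous. Hypotheses concern concepts, so leakage across neurons does not create the excess discoveries that Mencattini et al. call the paradox of ECI. At every sample size, the probability of reporting any concept with zero effect is at most $\delta$. The proof also allows $\mathcal H$ to depend on $X_1,\dots,X_n$, so an SAE may be trained on the trial itself, without the assignments.

For fixed $D$, $M$ and $\delta$, and for $\Delta=O(n^{-1/2})$, part (b) gives $\sqrt n\,\mathbb E\hat R\to0$ as $k\to\infty$, uniformly in $n$. In that regime, a budget that does not grow with the trial reproduces the fully annotated estimates to within any fixed multiple of $n^{-1/2}$.

**Continuous and imperfectly readable concepts.** Now let $\mathcal H$ be any fixed class of real functions. Write $\mathfrak r_n=\mathbb E\sup_{h\in\mathcal H}|n^{-1}\sum_i\epsilon_ih(X_i)|$ for its Rademacher complexity.

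**Theorem 4.2** (Approximate readability). *Suppose each $y_j:\mathcal X\to[0,1]$ is within a known $L^2(P)$ distance $\alpha$ of some $h_j\in\mathcal H$ with $|h_j|\le2$. If $L\le k\le n$, a one-batch procedure with $k$ looks satisfies, with probability at least $0.9$,*
$$\max_j|\hat\tau_j-\tau(y_j)|\lesssim\mathfrak r_n+\sqrt{L/n}+\|g\|_{L^2(P)}\big(\alpha+\sqrt{L/k}\big).$$

The procedure and proof are in Appendix A.7. Under the conditions on the outcomes in Theorem 3.2(b), the misspecification term is $O(\alpha\tau\sqrt{r/b})$, so it shrinks in proportion to the effects.

## 5 Related Works

**Discovery from unstructured outcomes.** Besides Mencattini et al. (2025), Carlson (2025) develops high-dimensional multiple testing for SAE indicators. Modarressi, Spiess and Venugopal (2025) have a language model propose themes and validate them on held-out data. Wibisono and Wang (2026) learn a maximally contrasting feature, whose unrestricted version is the bit $\mathbf 1\{g>0\}$ used in Proposition 2.1. Our question is how many units an expert must inspect to learn the effects on her own concepts.

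**Inference with few annotations.** Prediction-powered and active inference correct predictions with a labeled subsample (Angelopoulos et al., 2023; Zrnic and Candès, 2024; Ma and Candès, 2026). Nwankwo, Goldkind and Zhou (2025) and Mozer, Pashley and Miratrix (2026) optimize that subsample for treatment effects. These methods do not need Assumption 2.1. Their correction corresponds to the choice $w=u$ in (2), and its variance has no factor that vanishes with the effect. For one concept, the resulting worst-case guarantee calls for $\min\{\tau^{-2},\sqrt D/\tau\}$ labels. Under Assumption 2.1, we reduce this to a constant when $\Delta\asymp\tau$ and $n\gtrsim D/\tau^2$.

**Surrogates and balancing weights.** The closest antecedent of the magnification identity is the surrogate score of Athey, Chetty, Imbens and Kang (2019), which in our setting weights labeled outcomes by $g$. Their efficiency theory is asymptotic, and their estimators rely on fitted nuisance functions. We assume nothing about $g$ and allow $k<D$, where the concept generally cannot be learned either. Trading worst-case imbalance against a norm of the weights comes from minimax linear estimation (Donoho, 1994; Kallus, 2020; Hirshberg and Wager, 2021). Using $\ell_1$-minimal weights as a design goes back to Elfving (1952). Our lower bound uses the second-moment method and a soft-covering argument in the style of Wyner (1975). To our knowledge, the rate (1) and the budgets derived from it are new.

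## 6 Conclusion

For concepts readable by a VC class, exploration and valid effect estimation can share one small set of expert inspections. We have determined the worst-case size of that set. In large trials it is governed by the ratio of the total change to the effect of interest, and no disentanglement is required.

**The results have limitations.** They are theoretical and concern independent units, so they promise no saving in a trial with a few dozen videos. We count inspected units, and recording all $M$ concepts on a unit has its own cost. Exact coverage relies on Assumption 2.1, and Theorem 4.2 has no matching lower bound here. Theorem 3.1 is a worst case over classes, and we do not know whether halfspaces attain its last term. Finally, (2) is a linear program of polynomial size for Boolean functions of a bounded number of neurons, but we give no efficient algorithm for general halfspaces. For norm-bounded linear probes, the procedure of Theorem 4.2 is a second-order cone program.

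# Appendix

## A Proofs

### A.1 One bit explains any trial (Proposition 2.1)

The measures $(P_1-P_0)^-$ and $(P_1-P_0)^+$ are atomless and have the same mass. Two such measures on standard Borel spaces are isomorphic (Kechris, 1995, Theorem 17.41). Let $\Phi:\{g<0\}\to\{g>0\}$ be a Borel bijection carrying the first to the second.

Put $Y=\mathbf 1\{g(X)>0\}$. Put $W=\Phi(X)$ if $g(X)<0$, and $W=X$ otherwise. Then $X=\Phi^{-1}(W)$ when $Y=0$ and $g(W)>0$, and $X=W$ in all other cases. The laws of $W$ in the two arms differ by $(P_1-P_0)^+-\Phi_*(P_1-P_0)^-=0$. ∎

### A.2 Validity and width (Theorem 4.1), and the upper bound in Theorem 3.1

**Step 1: The residuals are small.** Condition on the trial. If $\rho<1$, then with probability at least $1-Me^{-\ell}=1-\delta/6$, each learned classifier has $\mu$-error at most $\rho/4$. Since $y_j\in\mathcal H$, projecting onto $\mathcal H$ at most doubles this error. Both $\pi$ and the uniform law are at most $2\mu$. Hence, for every $j$,
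$$f_j:=y_j-h_j\in\mathcal F,\qquad \pi(f_j\ne0)\le\rho .$$
These statements hold trivially if $\rho=1$.

**Step 2: Coverage.** Condition also on the first $k_1$ draws. The variables $\operatorname{sign}(\hat w_{I_a})f_j(X_{I_a})$ are i.i.d., lie in $[-1,1]$ and have variance at most $\rho$. Their mean times $\|\hat w\|_1$ is $\langle\hat w,f_j\rangle$. By Bernstein's inequality, except with probability $2Me^{-\ell}=\delta/3$,
$$|\hat\tau_j-\langle u,h_j\rangle-\langle\hat w,f_j\rangle|\le\gamma\|\hat w\|_1\quad\text{for all }j.$$
Adding $|\langle u-\hat w,f_j\rangle|$ gives $|\hat\tau_j-\langle u,y_j\rangle|\le\hat R$.

Conditionally on the assignments alone, Hoeffding's inequality gives $|\langle u,y_j\rangle-\tau(y_j)|\le\sqrt{\tfrac\ell2(1/n_0+1/n_1)}$ for all $j$, except with probability $\delta/3$. The bound is infinite if an arm is empty. This proves (a).

**Step 3: Width.** Taking $w=u$ gives $\hat R\le2\gamma$. For the other bound, take
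$$w_i^\star=u_i-2\xi_i/n,\qquad \xi_i=\sigma_i-g(X_i).$$
Since $\|u-2\sigma/n\|_1=2|n^{-1}\sum_i\sigma_i|$, we have $\mathbb E\|w^\star\|_1\le2n^{-1/2}+2\Delta$.

Given the measurements, the $\xi_i$ are independent, centered and bounded. Thus $f\mapsto\langle u-w^\star,f\rangle$ has sub-Gaussian increments with scale $2n^{-1/2}\|f-f'\|_n$, where $\|\cdot\|_n$ is the empirical $L^2$ norm. By Haussler (1995), the logarithm of the $\epsilon$-covering number of $\mathcal H$ in this norm is at most $CD\log(e/\epsilon)$ for $\epsilon\le1$. The same holds for $\mathcal F\subseteq\mathcal H-\mathcal H$, with a larger constant. The class $\mathcal F$ contains $0$ and has radius at most $\sqrt\rho$. Dudley's entropy bound gives
$$\mathbb E\sup_{f\in\mathcal F}|\langle u-w^\star,f\rangle|\lesssim\frac1{\sqrt n}\int_0^{\sqrt\rho}\sqrt{D\log(e/\epsilon)}\,d\epsilon\lesssim\sqrt{\frac{\rho D\log(e/\rho)}n}.$$
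This proves (b).

**Step 4: The minimax upper bound.** Take $\delta=0.05$, $k\ge\max\{2,L\}$ and $n\ge C$. Then $\ell\lesssim L$ and $\rho\lesssim\eta$. Since $L/k\le\eta$, also $\gamma\lesssim\sqrt{\eta L/k}\le1$. Both arms have at least $n/4$ units with probability $0.99$. Apply Markov's inequality to (b). With probability at least $0.9$, the intervals cover and have half-width
$$\lesssim\sqrt{\frac Ln}+\Delta\sqrt{\frac{\eta L}k}+\min\left\{\sqrt{\frac{\eta L}k},\sqrt{\frac{\eta D\log(e/\eta)}n}\right\}.\tag{3}$$
This does not require $k\le n$. The estimator $\hat\tau_j=0$ has error at most $\Delta$, which supplies the outer minimum in (1). It also handles the excluded values of $k$ and $n$, for which (1) is of order $\Delta$. ∎

### A.3 The lower bound in Theorem 3.1

The right side of (1) is at most $\psi_1+\psi_2+\psi_3$, where
$$\psi_1=\min\Big\{\Delta,\sqrt{\tfrac Ln}\Big\},\qquad \psi_2=\Delta\min\Big\{1,\sqrt{\tfrac{\eta L}k}\Big\},\qquad \psi_3=\min\Big\{\Delta,\sqrt{\tfrac{\eta L}k},\sqrt{\tfrac{\eta D\log(e/\eta)}n}\Big\}.$$
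We show that $\mathcal R\gtrsim\psi_i$ for each $i$.

We use the usual reduction to testing. Suppose $\max_j|\tau(y_j)|$ is at most $a$ under a null prior and at least $a'$ under an alternative prior. If every $k$-look test has error probabilities summing to more than $0.2$, then $\mathcal R\ge(a'-a)/2$.

**Lemma A.1.** *Let $\Lambda_1,\dots,\Lambda_M$ be likelihood ratios with respect to a null law. Suppose that, under this law, $\mathbb E\Lambda_i\Lambda_j=1$ for $i\ne j$ and $\mathbb E\Lambda_j^2\le(2M)^{1/10}$. Then the uniform mixture of the alternatives is within total variation distance $0.23$ of the null.*

*Proof.* Its $\chi^2$ divergence is at most $((2M)^{1/10}-1)/M\le0.2$, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

**Step 1: The term $\psi_1$, and bounded $D$.** Let $P$ be uniform on $\{0,1\}^M$ and let the vocabulary be the known coordinate functions. Their VC dimension is at most $\log_2M$, and looks give no information. Compare $g=0$ with $g=\theta(2x_J-1)$, where $J$ is uniform and $\theta=\min\{\Delta,\sqrt{\log(2M)/(10n)}\}$. Under the alternative, both $\tau(y_J)$ and the total change equal $\theta$. The likelihood ratios have cross moments $1$ and second moments $(1+\theta^2)^n$. Lemma A.1 gives $\mathcal R\gtrsim\psi_1$.

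If $D$ is at most a universal constant $D_0$, then $\psi_3\lesssim\psi_1$ and $\psi_2\lesssim\Delta/k$. Let $P$ be uniform on $[2k]\times\{\pm1\}$ and $g(x,s)=\Delta s$. Compare $y_1=0$ with the indicator of a uniformly random point $(x,+1)$, and set the other concepts to zero. The class has VC dimension one, and the effects are $0$ and $\Delta/(2k)$. The looks find the point with probability at most $1/2$, so $\mathcal R\ge\Delta/(4k)$.

From now on, $D$ is large, and $o(1)$ means convergence to zero as $D\to\infty$, uniformly in $n,k,M,\Delta$.

**Step 2: Two ideal testing problems.** Set
$$p=\frac\eta{1000},\quad \Gamma=p^{-D/40},\quad N=\lceil\Gamma\rceil,\quad K=\lceil\Gamma^8\rceil,\quad M'=\min\{M,\lfloor e^{D/200}\rfloor\},\quad L'=\log(2M'),$$
$$\beta=\frac{\psi_2}{200\,\eta\Delta},\qquad\theta=\frac{\psi_3}{200\,\eta}.$$
Using $L\le D$, the definitions give $L'\ge L/200$, $M'\le\Gamma^{1/30}$, $kp\le D/1000$, and
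$$\theta\le\beta\le\frac1{200},\qquad kp\beta^2\le\frac{L'}{200},\qquad np\theta^2\le\frac{D\log(1/p)}{200^2}.\tag{4}$$
Moreover,
$$k,\quad \frac1p,\quad \frac1{p\beta},\quad n\theta^2,\quad k\log(3N)\quad\text{are all }O\big((D/p)^2\big)=\Gamma^{o(1)}.\tag{5}$$

Let $P$ be uniform on $[N]\times\{\pm1\}$, and call $x\in[N]$ a *site*. A *pattern* $\zeta\in\{-1,0,1\}^N$ defines the concept $y_\zeta(x,s)=\mathbf 1\{\zeta(x)=s\}$. Under the law $\nu_\beta$, the coordinates of $\zeta$ are independent and equal $\pm1$ with probabilities $p(1\pm\beta)/2$. Write $\nu=\nu_0$.

The first $M'$ concepts come from independent patterns $\zeta_1,\dots,\zeta_{M'}$, and the remaining concepts are zero. Let $J$ be uniform on $[M']$.

- **Problem I.** Under both hypotheses, $g(x,s)=\Delta s$. Under the null, all patterns have law $\nu$. Under the alternative, $\zeta_J$ has law $\nu_\beta$ instead.
- **Problem II.** All patterns have law $\nu$. Under the null, $g=0$. Under the alternative, $g(x,s)=\theta\zeta_J(x)s$.

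In Problem II, write $\omega$ for the trial data, $\mathbb U$ for its uniform null law, $X_i=(x_i,s_i)$ and $b_i=\sigma_is_i$. Given $\zeta_J=\zeta$, the likelihood ratio of the data is
$$\Lambda_\zeta(\omega)=\prod_{i\le n}\big(1+\theta b_i\zeta(x_i)\big).$$

We strengthen the procedure by letting it query exactly $k$ distinct sites, whether or not they occur in the sample. A query at $x$ returns $\zeta_1(x),\dots,\zeta_{M'}(x)$. The *transcript* consists of the random seed, the data and the answers.

**Step 3: The ideal problems are hard.** We show that, in each problem, the two transcript laws are within total variation distance $1/4$.

First fix the data and the seed. Suppose that, under the alternative, the coordinates of $\zeta_J$ are independent, and each has $\chi^2$ divergence at most $L'/(10k)$ from its null law. Every query is at a fresh site. Conditioning on successive queries shows that the likelihood ratios of the answers for different values of $J$ have cross moments $1$. Their second moments are at most $(1+L'/(10k))^k\le(2M')^{1/10}$. By Lemma A.1, the conditional distance is at most $0.23$.

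In Problem I, the data are independent of the patterns and the divergence per coordinate is $p\beta^2$. The claim follows from (4).

In Problem II, put $v=n\theta^2/N$. For independent $\zeta,\zeta'\sim\nu$, the marginal likelihood ratio of the data has second moment
$$\mathbb E\Big(1+\frac{\theta^2}N\sum_x\zeta(x)\zeta'(x)\Big)^n\le(\cosh v)^N\le e^{Nv^2/2}=1+o(1),$$
by (5). The two data marginals are therefore at distance $o(1)$.

Let $n_x$ be the number of units at site $x$, let $V_x=\sum_{i:x_i=x}b_i$, and put $G=1+20n/\sqrt N$. Under $\mathbb U$,
$$\mathbb E\sum_x\big[n_x(n_x-1)+V_x^2(V_x^2-1)\big]=\frac{4n(n-1)}N .$$
All the summands are nonnegative. By Markov's inequality, with probability at least $0.99$ we have $n_x\le G$ and $V_x^2\le G$ at every site. Fix such data.

Under the alternative, $J$ is still uniform given the data. The coordinates of $\zeta_J$ are still independent, and the law of coordinate $x$ is its prior reweighted by
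$$\lambda_x(z)=\prod_{i:x_i=x}(1+\theta b_iz).$$
By (5), $\theta^2G=\theta^2+o(1/k)$. Since $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$,
$$\lambda_x(0)=1,\qquad |\log\lambda_x(\pm1)|\le\theta\sqrt G+\theta^2G\le\kappa:=2\theta\sqrt G\le\tfrac14 .$$
The divergence of coordinate $x$ from its prior is thus
$$\frac{\operatorname{Var}\lambda_x}{(\mathbb E\lambda_x)^2}\le p(e^\kappa-1)^2e^{2\kappa}\le16p\theta^2G\le\frac{0.08L'+o(1)}k\le\frac{L'}{10k}.$$
The transcript laws are at distance at most $0.23+0.01+o(1)\le1/4$, as claimed.

**Step 4: A small class that imitates the ideal priors.** Draw $K$ patterns from $\nu$ and $K$ from $\nu_\beta$, all independently, with empirical laws $\hat\nu$ and $\hat\nu_\beta$. Let $\mathcal H$ consist of their concepts and the zero function. A *cylinder* is a set of patterns obtained by prescribing the values at $k$ sites. Put $F_\omega(\zeta)=\min\{\Lambda_\zeta(\omega),\Gamma\}$.

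**Lemma A.2.** *With probability $1-o(1)$, all of the following hold.*

1. *The VC dimension of $\mathcal H$ is at most $D$.*
2. *For every drawn pattern, the averages $N^{-1}\sum_x\zeta(x)$ and $N^{-1}\sum_x|\zeta(x)|$ are within $\Gamma^{-1/3}$ of their expectations.*
3. *For every cylinder $\mathcal C$, both $|\hat\nu(\mathcal C)-\nu(\mathcal C)|$ and $|\hat\nu_\beta(\mathcal C)-\nu_\beta(\mathcal C)|$ are at most $\Gamma^{-2}$.*
4. *For all $\omega$ outside a set of $\mathbb U$-probability at most $\Gamma^{-2}$, every cylinder satisfies $|\hat\nu(F_\omega\mathbf 1_{\mathcal C})-\nu(F_\omega\mathbf 1_{\mathcal C})|\le\Gamma^{-2}$.*

*Proof.* If $D+1$ points are shattered, there are $D+1$ distinct draws, each containing all but a different one of those points. A draw contains $D$ given points with probability at most $p^D$. A union bound shows that (1) in the list fails with probability at most $(4NKp^D)^{D+1}\le(16\Gamma^{-31})^{D+1}$.

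By Hoeffding's inequality, property 2 fails with probability at most $8K\exp(-\Gamma^{1/3}/2)=o(1)$.

For any fixed function with values in $[0,\Gamma]$, an average over $K$ draws deviates by more than $\Gamma^{-2}$ with probability at most $2e^{-2\Gamma^2}$. By (5), there are at most $(3N)^k\le e^\Gamma$ cylinders. This proves property 3. It also bounds the expected $\mathbb U$-measure of the exceptional set in property 4 by $2e^{\Gamma-2\Gamma^2}$. Markov's inequality completes the proof. ∎

Fix such a class. The *real* versions of Problems I and II use $\hat\nu,\hat\nu_\beta$ in place of $\nu,\nu_\beta$. Fix any procedure, which may depend on the class, and extend it arbitrarily to answer sequences that cannot occur in the real problems. Call a transcript *sparse* if each pattern gives at most $D/80$ nonzero answers.

**Lemma A.3.** *Under each of the four hypotheses, every set $E$ of sparse transcripts satisfies $\Pr_{\rm real}(E)\ge\Pr_{\rm ideal}(E)-o(1)$.*

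*Proof.* The number of sparse answer strings for one pattern is
$$\sum_{i\le D/80}\binom ki2^i\le p^{-D/80}(1+2p)^k\le\Gamma .$$
Fix the seed, the data and all patterns except $\zeta_j$. The answer string of $\zeta_j$ then determines the queried sites and the whole transcript. Hence the set of $\zeta_j$ that produce a transcript in $E$ is a disjoint union of at most $\Gamma$ cylinders.

By property 3, replacing the real law of one pattern by its ideal law changes the conditional probability of $E$ by at most $\Gamma^{-1}$. When the data are independent of the patterns, we make $M'$ such replacements at a total cost of $M'/\Gamma=o(1)$. This covers three of the hypotheses.

For the alternative of Problem II, fix $J$ and the seed. Then
$$\Pr\nolimits_{\rm real}(E)\ge\iint F_\omega(\zeta_J)\,\mathbf 1_E\;d\hat\nu^{\otimes M'}\,d\mathbb U(\omega).$$
Replace the law of $\zeta_J$ first. By property 4, this costs at most $\Gamma^{-1}+\Gamma\cdot\Gamma^{-2}$. Each remaining replacement costs at most $\Gamma^{-1}$, because $\iint F_\omega\,d\nu\,d\mathbb U\le1$. Finally, replace $F_\omega(\zeta_J)$ by $\Lambda_{\zeta_J}(\omega)$. Since $v\le1$, this changes the integral by at most
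$$\frac1\Gamma\iint\Lambda_\zeta^2\,d\mathbb U\,d\nu\le\frac{(1+p(e^v-1))^N}\Gamma\le\frac{e^{2np\theta^2}}\Gamma\le\Gamma^{-1/2},$$
where the last step uses (4). The resulting integral is $\Pr_{\rm ideal}(E)$. ∎

**Step 5: Conclusion.** Under either ideal null, each pattern gives a $\mathrm{Binomial}(k,p)$ number of nonzero answers. The transcript fails to be sparse with probability at most $M'e^{-D/80+2kp}\le M'e^{-D/100}=o(1)$.

Given a test, apply Lemma A.3 under the null to the sparse transcripts on which it rejects. Apply it under the alternative to those on which it accepts. By Step 3, the two real error probabilities sum to at least $3/4-o(1)>0.2$.

In real Problem I, $\tau(y_\zeta)=\Delta N^{-1}\sum_x\zeta(x)$. By property 2 and (5), all effects are at most $\Delta p\beta/4$ in absolute value under the null. Under the alternative, $\tau(y_J)\ge3\Delta p\beta/4$. Thus $\mathcal R\ge\Delta p\beta/4\gtrsim\psi_2$.

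In real Problem II, all effects vanish under the null. Under the alternative, the total change and $\tau(y_J)$ both equal $\theta N^{-1}\sum_x|\zeta_J(x)|$. This lies in $[\theta p/2,2\theta p]$, and $2\theta p\le\Delta$. Thus $\mathcal R\ge\theta p/4\gtrsim\psi_3$. ∎

### A.4 Two budgets (Corollary 3.1)

Note that $k/\eta=\max\{k,k^2/D\}$ and $\eta\log(e/\eta)\le1$.

For (a), the assumption on $n$ makes the first and third summands of (1) small multiples of $\varepsilon$. Since $\varepsilon\le c\Delta$, accuracy $\varepsilon$ is then equivalent, up to constants, to $\max\{k,k^2/D\}\gtrsim(\Delta/\varepsilon)^2L$.

For (b), $k\ge k^\star$ gives $\eta D\log(e/\eta)\le2$ and $\Delta\sqrt{\eta/k}\le n^{-1/2}$, which proves sufficiency.

For the converse, we may assume $k\le n$. By (1), if $\Delta\sqrt n$ is large enough, each summand is at most $A'/\sqrt n$ for some $A'\ge2$ depending only on $A$. The third summand leaves two cases.

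- If $\max\{k,k^2/D\}\ge n/A'^2$, then $n\ge D^4$ gives $k\ge D^{5/2}/A'^2$.
- If $\eta D\log(e/\eta)\le A'^2$ and $D>A'^4$, then $\eta=D/k<D^{-1/2}$. Hence $k\ge D^2\log(eD)/(2A'^2)$.

For $D\le A'^4$ we use $k\ge1$. In all cases, $k\ge c'_AD^2\log(eD)$ for some $c'_A\in(0,1]$. It follows that $k/\eta\le k^2/(c'_AD)$. The second summand now gives $k\ge\sqrt{c'_A}\,\Delta\sqrt{Dn}/A'$. ∎

### A.5 Cost of discovery (Theorem 3.2)

**Part (a).** The potential outcomes couple the two arms, so monotonicity gives
$$\Delta\le\Pr\big(Y(1)\ne Y(0)\big)\le\sum_{j\in S}|\tau(y_j)|\le2r\tau .$$
By (3), with probability at least $0.9$ the intervals cover and have half-width $\lesssim\sqrt{D/n}+r\tau\sqrt{L/k}$. This is at most $\tau/4$ when $C$ is large. The intervals that exclude zero are then exactly those indexed by $S$.

**Part (b).** Let $p_0,p_1$ be densities of the arms. Then
$$\|g\|_{L^2(P)}^2=\int\frac{(p_1-p_0)^2}{2(p_0+p_1)}\le\int(\sqrt{p_1}-\sqrt{p_0})^2 .$$
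This squared Hellinger distance cannot increase under $f$, and it is subadditive over the independent outcomes given $W$. Two Bernoulli laws with parameters in $[b,1-b]$ that differ by at most $2\tau$ contribute at most $2\tau^2/b$. This proves the bound on $g$. Now use $\Delta\le\|g\|_{L^2(P)}$ in (3).

**Part (c).** We may assume $k\le r^2\log M$. Take $N$ large in terms of $r$ and $M$. Embed $\{*\}\cup([N]\times\{\pm1\})$ as affinely independent points, so that every labeling is given by a halfspace.

Let $S=\{1,\dots,r-1,J\}$, with $J$ uniform on $\{r,\dots,M\}$. Draw a uniform permutation $\Pi$ of $[N]$. For each $i\in[N]$, independently draw a uniform vector in $\{0,1\}^M$ and a uniform $e_i\in S$. Label $(i,-1)$ by this vector with coordinate $e_i$ set to $0$. Label $(\Pi(i),+1)$ by the same vector with coordinate $e_i$ set to $1$. All labels at $*$ are zero.

With probability $1-3r\tau/2$, let $W=X(0)=X(1)=*$. Otherwise, let $W$ be uniform on $[N]$, with $X(0)=(W,-1)$ and $X(1)=(\Pi(W),+1)$. The outcomes in $S$ are monotone, the other concepts are functions of $W$, and $(Y,W)$ determines $X$. By the law of large numbers, all $r$ effects lie in $[\tau,2\tau]$ with probability tending to one as $N\to\infty$. The laws $P_0,P_1$ do not depend on the random construction, so only the looks carry information.

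Given $J$ and $\Pi$, the label vectors at points that include no matched pair are independent. At a point of sign $\pm$, their density relative to the uniform law on $\{0,1\}^M$ is
$$d^J_\pm(a)=1\pm\frac1r\sum_{j\in S}(2a_j-1).$$
Consider the experiment in which all points have independent label vectors with these densities. In that experiment the queries are independent of $\Pi$, so they include a matched pair with probability at most $k^2/N$. The two experiments give equal probability to transcripts without a matched pair. For large $N$, the procedure must therefore identify $J$ with probability at least $0.85$ in the independent experiment.

Let $d^0_\pm$ be the same density with the term $j=J$ omitted. Under the uniform law, $rd^0_\pm$ is distributed as $1+2B$ with $B\sim\mathrm{Binomial}(r-1,1/2)$. Hence
$$\chi^2(d^J_\pm\,\|\,d^0_\pm)=\frac1r\,\mathbb E\frac1{1+2B}\le\frac2{r^2}.$$
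Let $\Pr_0$ be the transcript law under $d^0_\pm$. For each value of $J$, the likelihood ratio of the transcript has second moment at most $e^{2k/r^2}$ under $\Pr_0$. Two applications of Cauchy–Schwarz give
$$0.85\le\frac{e^{k/r^2}}{M-r+1}\sum_{j=r}^M\sqrt{\Pr\nolimits_0(\hat J=j)}\le\frac{e^{k/r^2}}{\sqrt{M-r+1}}.$$
Since $M-r+1\ge\max\{2,\sqrt M\}$, we obtain $k\ge\frac{r^2}4\log(M-r+1)\ge\frac{r^2}8\log M$. ∎

### A.6 Cost of ignoring the assignment (Proposition 3.1)

Let $N=1/\Delta$ and let $P$ be uniform on $[N]\times\{\pm1\}$. Draw $x^\star$ uniformly, and put $g(x,s)=s\,\mathbf 1\{x=x^\star\}$. The total change is $\Delta$. Let $\mathcal H$ consist of zero and the singleton indicators. Compare $y=0$ with the indicator of $(x^\star,+1)$. Their effects are $0$ and $\Delta$.

The measurements are independent of $x^\star$. When $y=0$, looks that do not use the assignments therefore reach site $x^\star$ with probability at most $k/N$. If they miss it, the two transcripts coincide. The error probabilities of any test sum to at least $1-k/N$, so accuracy below $\Delta/2$ requires $k\ge0.8N$. ∎

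### A.7 Approximate readability (Theorem 4.2)

Here take $u=2\sigma/n$ and $\gamma=\alpha+\sqrt{L/k}$. Let $\hat w$ minimize
$$\sup_{h\in\mathcal H}|\langle u-w,h\rangle|+\gamma\sqrt n\,\|w\|_2,$$
and let $V$ be the minimum value. Draw $k$ units independently with probabilities $|\hat w_i|/\|\hat w\|_1$, and return
$$\hat\tau_j=\frac{\|\hat w\|_1}k\sum_{a\le k}\operatorname{sign}(\hat w_{I_a})\,y_j(X_{I_a}).$$
Return zero if $\hat w=0$.

Evaluate the objective at $w_i=2g(X_i)/n$. Symmetrization and contraction, conditionally on the measurements, give $\mathbb EV\le4\mathfrak r_n+2\gamma\|g\|_{L^2(P)}$. Now decompose
$$\hat\tau_j-\tau(y_j)=\big[\hat\tau_j-\langle\hat w,y_j\rangle\big]+\langle\hat w,y_j-h_j\rangle+\langle\hat w-u,h_j\rangle+\big[\langle u,h_j\rangle-\tau(h_j)\big]+\tau(h_j-y_j).$$
With probability at least $0.95$, the following bounds hold for all $j$.

- The first term is $O(\|\hat w\|_1\sqrt{L/k})=O(V)$, by Hoeffding's inequality and $\|\hat w\|_1\le\sqrt n\|\hat w\|_2$.
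- Bernstein's inequality gives $\|y_j-h_j\|_n^2\lesssim\alpha^2+L/n\le\gamma^2$. The second term is then $O(V)$ by Cauchy–Schwarz.
- The third term is at most $V$ in absolute value.
- The fourth term is $O(\sqrt{L/n})$, by Hoeffding's inequality.
- The fifth term is at most $2\alpha\|g\|_{L^2(P)}$ in absolute value.

Markov's inequality for $V$ completes the proof. ∎
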